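\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{On the Exact Threshold for\\ Approximate Computation of Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for polynomials of low degree, it is intractable to find any point at which the gradient is shorter than at the origin. For an $n$-variate cubic with coefficients in $\{-1,0,1\}$, the gradient at the origin has norm at most $\sqrt n$. We prove that it is NP-hard to distinguish such cubics that have a critical point in $\{0,1\}^n$ from those whose gradient has norm at least $\sqrt n$ everywhere. This raises the threshold $n^{1/2-\eta}$ of Ahmadi and Hall to its exact value. The reduction increases the number of variables only linearly, so under the Exponential Time Hypothesis, improving on the origin takes time $2^{\Omega(n)}$. We obtain the same exact threshold for the bit size of approximate critical points, and for NP-hardness on lower bounded quartics. The last result places no restriction on the location of the output, whereas the earlier one required degree six and an output in a prescribed ball.
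\end{abstract}

\section{Introduction}

A point is \emph{critical} for a differentiable function if all partial derivatives are zero there. Since minimizers of nonconvex functions are usually out of reach, algorithms for such functions are commonly judged by how small they can make the gradient. It is therefore of interest to know precisely how small a gradient can be guaranteed in polynomial time.

For a quadratic polynomial, a critical point can be computed by linear algebra whenever one exists. For a cubic, testing existence is NP-hard \citep{AZ}. \citet[Theorem~5]{AH} proved that approximation is hard too. Their theorem concerns $n$-variate cubics $p$ with coefficients $\{c_\alpha\}$ that have a critical point in $\{-1,0,1\}^n$. It says that, for each fixed $\eta>0$, no pseudo-polynomial-time algorithm achieves
\begin{equation}\label{eq:AH}
\|\nabla p(X)\|\le \max_\alpha|c_\alpha|\cdot n^{1/2-\eta}
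\end{equation}
on all such inputs, unless $\mathrm P=\mathrm{NP}$. On the other hand, the entries of $\nabla p(0)$ are coefficients of $p$. An algorithm that ignores its input and returns the origin thus achieves
\begin{equation}\label{eq:trivial}
\|\nabla p(0)\|\le \max_\alpha|c_\alpha|\cdot\sqrt n .
\end{equation}

These two bounds leave room for nontrivial algorithms. They do not exclude an efficient method that always improves on \eqref{eq:trivial} by a factor of $2$, or of $\log n$. Nor do they exclude a subexponential-time method, since the reduction behind \eqref{eq:AH} turns a graph on $m$ vertices into a polynomial in $m^{\Theta(1/\eta)}$ variables. In this paper, we show that \eqref{eq:trivial} cannot be efficiently improved by any amount at all.

\subsection{Outline, contributions, and related literature}

Section~\ref{sec:prelim} fixes the model of computation. In Section~\ref{sec:rep}, we give a construction (Lemma~\ref{lem:amp}) that turns a quadratic system into a cubic, in such a way that any point with a shorter gradient than the origin contains an approximate solution of the system. Its first application is Theorem~\ref{thm:rep}: there are cubics with coefficients in $\{-1,0,1\}$ that have critical points, but for which every rational point with gradient norm below $\sqrt n$ has exponential size. This was known with $\sqrt n/4$ in place of $\sqrt n$ \citep[Theorem~4]{AH}.

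Section~\ref{sec:comp} contains the complexity results. Our main result, Theorem~\ref{thm:main}, shows that reaching gradient norm below $\sqrt n$ is NP-hard for cubics with coefficients in $\{-1,0,1\}$ and a critical point in $\{0,1\}^n$. Corollary~\ref{cor:eth} gives a conditional lower bound of $2^{\Omega(n)}$ on the running time. Corollary~\ref{cor:er} shows that the problem is hard for the existential theory of the reals if the critical point may lie anywhere. We then turn to lower bounded functions. Here \citet[Theorem~15]{AH} proved hardness of \eqref{eq:AH} for sextics, provided that the output must lie in a ball of radius $2^n$. For the problem without the ball, they suggested looking at subclasses of TFNP. Theorem~\ref{thm:quartic} shows that this unrestricted problem is NP-hard, already for quartics and at the exact threshold \eqref{eq:trivial}. We do not revisit their results on approximation in distance.

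We close the introduction with related work. Lower bounds on the number of derivative queries needed to make a gradient small are given by \citet{CDHS}. For smooth functions presented by programs that evaluate them, \citet{HZ} prove that the problem is PLS-complete. For explicitly given functions, computing a Karush--Kuhn--Tucker point of a quadratic program over a box is CLS-complete \citep{FGHS}. \citet{KPP} extend this hardness to constrained cubic regularization, and \citet{KMN} transfer it to highly accurate critical points of unconstrained quartics. These results do not give NP-hardness. Ours are closer in spirit to those of \citet{Has}, in which a trivial algorithm turns out to be optimal, although we do not use probabilistically checkable proofs.

Several ingredients of our proofs come from earlier work. Encoding equations $q(x)=0$ by the cubic $w^Tq(x)$ follows \citet{AZ}. Repeating the multipliers $w$, and damping a derivative by a chain of powers of linear forms, follow \citet{AH}. The quartic form in Lemma~\ref{lem:form} is a homogenized version of a repeated squaring example, as in \citet[Example~10]{JP}; what we add is a bound on its derivatives. NP-hardness proofs in which every instance has a solution, but negative instances have only exponentially long ones, appear in \citet{BDH} for systems of quadratic inequalities.

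\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. A \emph{form} is a homogeneous polynomial. It is \emph{positive definite} if it is positive away from the origin. A polynomial whose form of highest degree is positive definite is coercive, so it is lower bounded and has a critical point. For $N$ a power of two, $H_N$ is the Sylvester--Hadamard matrix of order $N$. Its entries are $\pm1$, its first row consists of ones, and $H_N^TH_N=NI$.

Our model of computation is that of \citet{AH}. Algorithms are Turing machines, polynomials are given by their coefficients, and all input and output numbers are ratios of integers written in binary. The \emph{size} of a rational vector is the length of this encoding. An algorithm runs in \emph{pseudo-polynomial time} if its running time is polynomial in the number of coefficients and in the magnitudes of their numerators and denominators. When an algorithm is only required to succeed on certain inputs, we stop it once it exceeds its time bound for those inputs.

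Our reductions start from quadratic systems of the following kind.

\begin{definition}[Admissible system]
A vector $g=(g_1,\ldots,g_M)$ of polynomials in $m$ variables, with $m,M\ge1$, is \emph{admissible} if
\begin{enumerate}[(i)]
\item each $g_j$ is multilinear, has degree at most two, and has coefficients in $\{-1,0,1\}$,
\item the $g_j$ are given with a partition into three (possibly empty) classes, such that no nonconstant monomial occurs in two members of the same class.
\end{enumerate}
A \emph{rough solution} of $g$ is a point $x\in\R^m$ with $\|g(x)\|_\infty\le\frac1{10}$.
\end{definition}

\section{Representation Obstruction at the Exact Threshold}\label{sec:rep}

Before asking whether a point with a shorter gradient than the origin can be found, we ask whether one can be written down. The answer can be negative, even when exact critical points exist.

\begin{theorem}\label{thm:rep}
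For every sufficiently large $n$, there is a cubic polynomial $p_n$ in $n$ variables with the following properties:
\begin{enumerate}[(i)]
\item its coefficients lie in $\{-1,0,1\}$,
\item it has a critical point,
\item every $X\in\mathbb Q^n$ with $\|\nabla p_n(X)\|<\sqrt n$ has size $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

By \eqref{eq:trivial}, the strict inequality in (iii) cannot be replaced by a weak one. The theorem follows from the next lemma, which is also the main tool of Section~\ref{sec:cubic}.

\begin{lemma}\label{lem:amp}
Let $g$ be an admissible system of $M$ polynomials in $m$ variables, and let $n\ge2^{30}(m+M)$. In time polynomial in $n$, one can construct a cubic polynomial $p$ in $n$ variables such that
\begin{enumerate}[(i)]
\item the coefficients of $p$ lie in $\{-1,0,1\}$ and $\|\nabla p(0)\|=\sqrt n$,
\item if $g$ has a zero in $\R^m$ (respectively, in $\{0,1\}^m$), then $p$ has a critical point in $\R^n$ (respectively, in $\{0,1\}^n$),
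\item if $\|\nabla p(X)\|<\sqrt n$, then some $m$ coordinates of $X$ form a rough solution of $g$.
\end{enumerate}
\end{lemma}

The idea is to make the component of $\nabla p$ in the direction of $\nabla p(0)$ equal to $\sqrt n\,(1-u_1u_1')$, for two linear forms $u_1,u_1'$. To shorten the gradient, one must then make $u_1u_1'$ positive. The remaining components are designed to cost at least as much as this gains, however small the gain, unless $g$ is roughly solved.

\begin{proof}
We begin by removing the constant terms of $g$. Introduce variables $u,u',s_1,\ldots,s_{M+2}$, and let $G$ be the system
\begin{equation}\label{eq:G}
\begin{aligned}
&(u+u')(1-s_1),\\
&s_j(1-s_{j+1}), && j=1,\ldots,M+1,\\
&g_j(x)+g_j(0)\,(s_js_{j+2}-1), && j=1,\ldots,M.
\end{aligned}
\end{equation}
It has $m'=m+M+4\le3(m+M)$ variables and $M'=2M+2\le2(m+M)$ members. Each new monomial occurs only once, so $G$ is admissible if we place its first $M+2$ members in the first class. No member of $G$ has a constant term or contains the monomial $uu'$. If $g(x)=0$, then $G$ vanishes when all new variables are set to one. Conversely,
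\begin{equation}\label{eq:decode}
u+u'\ne0\quad\text{and}\quad\|G\|_\infty\le\tfrac1{60}\min\{1,|u+u'|\}
\quad\Longrightarrow\quad \|g(x)\|_\infty\le\tfrac1{10}.
\end{equation}
Indeed, let $\varepsilon=\frac1{60}$. The first line of \eqref{eq:G} gives $|1-s_1|\le\varepsilon$. If $|1-s_j|\le2\varepsilon$, then $s_j\ge\frac12$, and the second line gives $|1-s_{j+1}|\le2\varepsilon$. Hence $|s_js_{j+2}-1|\le4\varepsilon+4\varepsilon^2\le5\varepsilon$ for all $j$, and the third line gives $|g_j(x)|\le6\varepsilon$.

Let $K=2^{22}$, and take $K$ disjoint copies $y^{(1)},\ldots,y^{(K)}$ of the variables of $G$. Together they form a vector $y\in\R^{Km'}$. Denote the copies of $u,u'$ in $y^{(k)}$ by $u_k,u_k'$, and put
\[
v_k=u_k+u_k',\qquad \bar v=\frac1K\sum_{k=1}^Kv_k .
\]
Let $N$ be the power of two in $(n/120,n/60]$, and let $T=\lceil2n/(5K)\rceil$. Since $n\ge256K(m+M)$, we have $N\ge KM'$. We define a vector $R(y)$ of $L=3N+(K-1)T$ polynomials, with two kinds of entries.
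\begin{enumerate}[(a)]
\item For each of the three classes, list the members of that class in $G(y^{(1)}),\ldots,G(y^{(K)})$. Pad the list with zeros to length $N$, multiply it by $H_N$, and include the $N$ resulting entries.
\item Include every entry of $H_K(v_1,\ldots,v_K)^T$ except the first, $T$ times each.
\end{enumerate}
Every entry of $R$ is a signed sum of polynomials with no monomial in common. It is therefore multilinear with coefficients in $\{-1,0,1\}$. It has no constant term and does not contain $u_1u_1'$. By the orthogonality of Hadamard matrices,
\begin{equation}\label{eq:R}
\|R(y)\|^2=N\sum_{k=1}^K\|G(y^{(k)})\|^2+TK\sum_{k=1}^K(v_k-\bar v)^2 .
\end{equation}

The variables of $p$ are $X=(a,b,w^+,w^-,z)$. Here $a,b\in\R^{Km'}$ and $w^\pm\in\R^L$, and $z$ consists of the remaining $n-2L-2Km'$ coordinates. There are at least $Km'$ of those, because
\[
n-2L\ge n-\frac n{10}-\frac{4n}5-2K=\frac n{10}-2K\ge 9K(m+M)\ge3Km'.
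\]
From now on, $y$ and $t$ stand for the linear functions
\[
y=a-b,\qquad t=\sum_i(a_i+b_i)+\sum_l(w_l^++w_l^-)-\sum_iz_i ,
\]
and we define
\begin{equation}\label{eq:p}
p(X)=t\,(1-u_1u_1')+(w^+-w^-)^TR(y).
\end{equation}
In (iii), the coordinates of $X$ are read with respect to the splitting of $(a,b)$ into $a-b$ and $a+b$. That is, the rough solution will consist of $m$ entries of $y=a-b$.

We first prove (i). The linear part of $p$ is $t$, so $\|\nabla p(0)\|=\sqrt n$. The substitution $y=a-b$ turns a multilinear monomial into a signed sum of distinct monomials, and different monomials in $y$ give disjoint sums. Thus the second term of \eqref{eq:p} has coefficients in $\{-1,0,1\}$. For the first term, number the coordinates so that $u_1=a_1-b_1$ and $u_1'=a_2-b_2$, and write $t=(a_1+b_1)+(a_2+b_2)+t'$. Then
\[
t\,u_1u_1'=(a_1^2-b_1^2)(a_2-b_2)+(a_1-b_1)(a_2^2-b_2^2)+t'(a_1-b_1)(a_2-b_2),
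\]
which also has coefficients in $\{-1,0,1\}$. The two terms of \eqref{eq:p} share no monomial, as $R$ contains neither constants nor $u_1u_1'$.

Next we compute the gradient. Put $A=1-u_1u_1'$ and
\[
D=-t\,\nabla_y(u_1u_1')+\sum_l(w_l^+-w_l^-)\nabla R_l(y).
\]
By the chain rule,
\[
\frac{\partial p}{\partial a_i}=A+D_i,\qquad
\frac{\partial p}{\partial b_i}=A-D_i,\qquad
\frac{\partial p}{\partial w_l^\pm}=A\pm R_l(y),\qquad
\frac{\partial p}{\partial z_i}=-A .
\]
The cross terms cancel in the sum of squares, which leaves
\begin{equation}\label{eq:grad}
\|\nabla p(X)\|^2=nA^2+2\|D\|^2+2\|R(y)\|^2 .
\end{equation}

To see (ii), extend a zero of $g$ by ones to a zero of $G$, and let $y^*$ consist of $K$ copies of it. Take $a=y^*$, $b=0$, $w^\pm=0$ and $z=(y^*,0,\ldots,0)$. Then $t=0$, so $D=0$. Also $A=0$, and $R(y^*)=0$ by \eqref{eq:R} since all $v_k$ equal $2$. By \eqref{eq:grad}, this point is critical. It lies in $\{0,1\}^n$ if the zero of $g$ lies in $\{0,1\}^m$.

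Finally, we prove (iii). Suppose that $\|\nabla p(X)\|^2<n$. Then $|A|<1$, so $\beta=\sqrt{1-A^2}$ lies in $(0,1]$. From \eqref{eq:R}, \eqref{eq:grad}, $2N\ge n/60$ and $2TK\ge4n/5$, we get
\begin{equation}\label{eq:budget}
\sum_{k=1}^K\Big(\frac1{60}\|G(y^{(k)})\|^2+\frac45(v_k-\bar v)^2\Big)<\beta^2 .
\end{equation}
On the other hand,
\[
\beta^2=(1-A)(1+A)\le2u_1u_1'\le\tfrac12v_1^2 ,
\]
so $|v_1|\ge1.41\beta$. By \eqref{eq:budget}, $|v_1-\bar v|\le1.12\beta$. Moreover, some summand of \eqref{eq:budget} is at most $\beta^2/K$. Since $\sqrt K=2048$, its index $k$ satisfies
\[
|v_k-\bar v|\le0.01\beta,\qquad\|G(y^{(k)})\|\le\frac{\beta}{256}.
\]
It follows that $|v_k|\ge(1.41-1.12-0.01)\beta\ge\beta/4$, and hence $\|G(y^{(k)})\|\le\frac1{64}\min\{1,|v_k|\}$. By \eqref{eq:decode}, the copy of $x$ in $y^{(k)}$ is a rough solution of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}.]
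Let $m=M=\lfloor n/2^{31}\rfloor\ge4$, and apply Lemma~\ref{lem:amp} to the system
\[
x_1-1,\qquad x_2-1,\qquad x_{i+2}-x_ix_{i+1}-1\quad(i=1,\ldots,m-2).
\]
It is admissible with a single class and has a zero, so (i) and (ii) hold. A rough solution satisfies $x_1,x_2\ge0.9$ and $x_{i+2}\ge x_ix_{i+1}+0.9$. Thus $x_3\ge1$ and $2\le x_4\le x_5\le\cdots$, which gives $x_{i+2}\ge x_i^2$ for $i\ge4$. So $x_{4+2j}\ge2^{2^j}$ for $j=\lfloor(m-4)/2\rfloor$. If $\|\nabla p_n(X)\|<\sqrt n$, then some difference $a_i-b_i$ is at least this large. Some entry of $X$ then has absolute value at least $2^{2^j-1}$, and its numerator has $2^{\Omega(n)}$ bits.
\end{proof}

\section{Computational Complexity at the Exact Threshold}\label{sec:comp}

The critical points in Theorem~\ref{thm:rep} are enormous. We now assume that there is a critical point with entries in $\{-1,0,1\}$, and show that improving on the origin is still intractable.

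\subsection{Complexity of improving on the origin for a cubic polynomial}\label{sec:cubic}

Our main result is as follows.

\begin{theorem}\label{thm:main}
Given an $n$-variate cubic polynomial $p$ with coefficients in $\{-1,0,1\}$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[(i)]
\item $p$ has a critical point in $\{0,1\}^n$,
\item $\|\nabla p(X)\|\ge\|\nabla p(0)\|=\sqrt n$ for every $X\in\R^n$.
\end{enumerate}
In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a point $X$ with $\|\nabla p(X)\|<\sqrt n$ on every input of type (i).
\end{theorem}

\begin{remark}
For these coefficients, polynomial and pseudo-polynomial time coincide. Since $n^{1/2-\eta}<\sqrt n$ for $n\ge2$, the theorem implies \citep[Theorem~5]{AH} for every $\eta>0$. The threshold is optimal by \eqref{eq:trivial}, and the degree is optimal because quadratics are tractable.
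\end{remark}

\begin{remark}
The result can be stated without normalizing the coefficients. Given a cubic $p$ that has a critical point in $\{0,1\}^n$ and a noncritical starting point $X_0$, it is NP-hard to find $X$ with $\|\nabla p(X)\|<\|\nabla p(X_0)\|$.
\end{remark}

We reduce from \textsc{3Sat}, using an algebraic variant of the reduction to \textsc{Clique} of \citet{Karp}. Let $\varphi$ be a formula with $\mu$ clauses $\lambda_{j1}\vee\lambda_{j2}\vee\lambda_{j3}$. For each Boolean variable $\lambda$ occurring in $\varphi$, introduce real variables $x_\lambda,x_{\neg\lambda}$. For each clause $j$, introduce real variables $x_{j1},x_{j2},x_{j3}$. Let $g_\varphi$ consist of all the polynomials
\begin{equation}\label{eq:sat}
x_\lambda+x_{\neg\lambda}-1,\qquad x_{j1}+x_{j2}+x_{j3}-1,\qquad x_{jh}\,x_{\neg\lambda_{jh}}\quad(h=1,2,3).
\end{equation}
This system is admissible with a single class. It has $m\le9\mu$ variables and $M\le7\mu$ members.

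\begin{lemma}\label{lem:sat}
If $\varphi$ is satisfiable, then $g_\varphi$ has a zero in $\{0,1\}^m$. If $g_\varphi$ has a rough solution, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, give each literal's variable its truth value. In each clause $j$, set $x_{jh}=1$ for one true literal $\lambda_{jh}$, and set the other two variables to zero. This is a zero of \eqref{eq:sat}.

Conversely, let $x$ be a rough solution. In each pair $x_\lambda,x_{\neg\lambda}$, choose an entry that is at least $0.45$ and declare its literal true. Each clause $j$ has an index $h$ with $x_{jh}\ge0.3$. If $\lambda_{jh}$ were false, we would have $x_{jh}x_{\neg\lambda_{jh}}\ge0.135>\frac1{10}$. So every clause is satisfied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.]
Apply Lemma~\ref{lem:amp} to $g_\varphi$ with $n=2^{34}\mu$. If $\varphi$ is satisfiable, then $p$ is of type (i), by Lemma~\ref{lem:sat} and Lemma~\ref{lem:amp}(ii). If $\varphi$ is unsatisfiable, then $g_\varphi$ has no rough solution, so $p$ is of type (ii) by parts (i) and (iii) of Lemma~\ref{lem:amp}.

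For the last assertion, run the supposed algorithm on $p$. The formula is satisfiable exactly when the algorithm returns, within its time bound, a point $X$ with $\|\nabla p(X)\|^2<n$. This is a comparison of rational numbers, which takes polynomial time.
\end{proof}

The construction has two further consequences. The first uses the Exponential Time Hypothesis (ETH). By \citet{IPZ}, ETH implies that, for some $\delta_0>0$, \textsc{3Sat} with $\mu$ clauses cannot be decided in time $O(2^{\delta_0\mu})$.

\begin{corollary}\label{cor:eth}
Under ETH, there is a constant $\delta>0$ such that neither the decision problem nor the search problem of Theorem~\ref{thm:main} can be solved in time $O(2^{\delta n})$.
\end{corollary}

\begin{proof}
In the reduction above, $n=2^{34}\mu$, and checking the output takes time polynomial in $n$ and in the length of the output. Such an algorithm would therefore decide \textsc{3Sat} in time $2^{C\delta\mu}\mu^{O(1)}$, for an absolute constant $C$. Take $\delta<\delta_0/C$.
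\end{proof}

The second consequence concerns the class $\exists\R\supseteq\mathrm{NP}$ of problems reducible to the existential theory of the reals.

\begin{corollary}\label{cor:er}
If case (i) of Theorem~\ref{thm:main} is replaced by ``$p$ has a critical point in $\R^n$'', then distinguishing the two cases is $\exists\R$-hard.
\end{corollary}

\begin{proof}
Realizability of simple order types is $\exists\R$-complete \citep{Mnev,Shor}; see also \citet{Mat}. In this problem, one is given a sign $\chi_e\in\{\pm1\}$ for each triple $e=(i,j,l)$ with $1\le i<j<l\le r$. The question is whether there are points $(\alpha_i,\alpha_i')\in\R^2$ such that
\[
\chi_e(\Delta_{ij}+\Delta_{jl}-\Delta_{il})>0\ \text{ for all }e,\qquad\text{where }\Delta_{ij}=\alpha_i\alpha_j'-\alpha_j\alpha_i'.
\]
Consider the following equations, for all pairs $i<j$, all triples $e$, and $h=2,\ldots,r$:
\begin{gather*}
\pi_{ij,1}=\Delta_{ij},\qquad\pi_{ij,h}=\pi_{ij,h-1},\qquad\kappa_{e,1}=1,\qquad\kappa_{e,h}=\kappa_{e,h-1}+1,\\
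\sigma_e=\sigma_e',\qquad\chi_e(\pi_{ij,l}+\pi_{jl,i}-\pi_{il,j})=\kappa_{e,r}+\sigma_e\sigma_e'.
\end{gather*}
They define an admissible system. The first line splits into two classes according to the parity of the last index on the left-hand side, and the second line is the third class.

A realization can be scaled so that $\chi_e(\Delta_{ij}+\Delta_{jl}-\Delta_{il})\ge r$ for all $e$, and it then extends to an exact solution. Conversely, a rough solution has $|\pi_{ij,h}-\Delta_{ij}|\le0.1r$, $\kappa_{e,r}\ge0.9r$ and $\sigma_e\sigma_e'\ge-\frac14(\sigma_e-\sigma_e')^2\ge-\frac1{400}$. Hence
\[
\chi_e(\Delta_{ij}+\Delta_{jl}-\Delta_{il})\ge0.9r-0.3r-\tfrac1{10}-\tfrac1{400}>0,
\]
so it contains a realization. The result follows from Lemma~\ref{lem:amp}.
\end{proof}

\subsubsection*{Discussion around Theorem~\ref{thm:main}.}

On inputs of type (i), exhaustive search finds an exact critical point in time $2^nn^{O(1)}$. By Corollary~\ref{cor:eth}, under ETH the slightest improvement on the origin costs as much as this, up to the constant in the exponent.

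The threshold is also exact in other norms. For $2\le q\le\infty$, H\"older's inequality shows that in case (ii) the gradient has $\ell_q$-norm at least $n^{1/q}$ everywhere. This is again its value at the origin.

Finally, a cubic is its own third-order Taylor model. Consider a higher-order Newton method whose step is only required to reduce the gradient norm of this model whenever the model has a critical point. Unless $\mathrm P=\mathrm{NP}$, even such a step cannot be computed in polynomial time.

\subsection{Complexity of improving on the origin for a lower bounded polynomial}\label{sec:quartic}

A lower bounded polynomial of degree at most three is a convex quadratic. Degree four is thus the first in which hardness is possible, and we show that it occurs there at the exact threshold.

\begin{theorem}\label{thm:quartic}
Unless $\mathrm P=\mathrm{NP}$, no pseudo-polynomial-time algorithm does the following. Its input is an $n$-variate quartic polynomial $p$ with coefficients $\{c_\alpha\}$ such that
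\begin{enumerate}[(i)]
\item the degree-four part of $p$ is positive definite,
\item $p$ has a critical point in $\{-1,0,1\}^n$,
\end{enumerate}
and its output is any point $X\in\mathbb Q^n$ with $\|\nabla p(X)\|<\max_\alpha|c_\alpha|\cdot\sqrt n$.
\end{theorem}

\begin{remark}
A polynomial satisfying (i) always has a critical point, and an NP-hard problem in TFNP would give $\mathrm{NP}=\mathrm{coNP}$ \citep{MP}. There is no conflict, because solutions need not have polynomial size. On the instances that come from unsatisfiable formulas, every point with a shorter gradient than the origin has doubly exponential norm.
\end{remark}

The proof needs a way to confine a variable by a positive definite quartic form without disturbing its partial derivative. The following two lemmas provide a form that behaves like $\varepsilon\tau^4$ with a doubly exponentially small $\varepsilon$, although its coefficients come from a fixed finite set.

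\begin{lemma}\label{lem:form}
Let $k\ge1$. For $\tau\in\R$ and $y=(y_1,\ldots,y_k)\in\R^k$, put $y_0=\tau/8$ and $y_{k+1}=0$, and define
\[
f(\tau,y)=\sum_{i=0}^kr_i^2,\qquad r_i=\tau y_{i+1}-y_i^2 .
\]
Then $f$ is a positive definite quartic form, and at every point
\[
|\partial_\tau f|\le2^{3k+6}\,\|\nabla_yf\|+8^{-2^k}|\tau|^3 .
\]
\end{lemma}

\begin{proof}
If $f=0$, then $r_k=0,\ldots,r_0=0$ give in turn $y_k=0,\ldots,y_0=0$, and so $\tau=0$. Thus $f$ is positive definite.

Both sides of the inequality are continuous, and both are multiplied by $|\theta|^3$ when $(\tau,y)$ is multiplied by $\theta$. We may therefore assume $\tau=1$. Define
\[
h_i=\tfrac12\partial_{y_i}f=r_{i-1}-2y_ir_i\quad(i=1,\ldots,k),\qquad\gamma=\max_i|h_i|,\qquad\rho=4^k\gamma,\qquad\varepsilon_i=8^{-2^i}.
\]
Since $k\le2^{k-1}$ and $\gamma\le\frac12\|\nabla_yf\|$, it suffices to prove
\begin{equation}\label{eq:goal}
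|\partial_\tau f|\le256k\rho+\varepsilon_k .
\end{equation}
Differentiation gives
\begin{equation}\label{eq:dtau}
\partial_\tau f=2\sum_{i=0}^{k-1}y_{i+1}r_i-\frac{r_0}{16}.
\end{equation}
Let $Y=\max\{2,|y_1|,\ldots,|y_k|\}$. Then $|r_i|\le\frac32Y^2$, so $|\partial_\tau f|\le4kY^3$.

Suppose first that $Y>2$, and choose $j$ with $|y_j|=Y$. As $h_j=2y_j^3-2y_jy_{j+1}-y_{j-1}^2+y_j$, we have $\gamma\ge2Y^3-3Y^2-Y\ge Y^3/4$. Hence $|\partial_\tau f|\le16k\gamma$, and \eqref{eq:goal} holds. It also holds if $Y=2$ and $\rho>\frac18$, since then $|\partial_\tau f|\le32k$.

It remains to treat the case $Y=2$ and $\rho\le\frac18$. If $r_{i-1}>0$, then $y_i>0$, and so
\[
r_{i-1}=h_i+2y_ir_i\le\gamma+4\max\{r_i,0\}.
\]
Starting from $r_k=-y_k^2\le0$, we obtain $r_i\le(1+4+\cdots+4^{k-1})\gamma\le\rho$ for all $i$. In particular, $y_i\le y_{i-1}^2+\rho$. If $y_i<0$, then $r_{i-1}\le y_i$ gives $h_i\le y_i(1-2r_i)\le y_i/2$, so $|y_i|\le2\gamma\le\rho$. In either case,
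\[
|y_i|\le y_{i-1}^2+\rho\qquad(i=1,\ldots,k).
\]
As $\varepsilon_i,\rho\le\frac18$, we have $(\varepsilon_i+2\rho)^2\le\varepsilon_{i+1}+\rho$. Induction from $y_0=\varepsilon_0$ now shows that $|y_i|\le\varepsilon_i+2\rho\le\frac38$ for all $i\le k$, and that $|r_k|\le\varepsilon_{k+1}+\rho$. Consequently $|r_{i-1}|\le\gamma+\frac34|r_i|$, which gives $|r_i|\le4\gamma+(\frac34)^{k-i}|r_k|$. By \eqref{eq:dtau},
\[
|\partial_\tau f|\le\sum_{i=0}^{k-1}|r_i|\le4k\gamma+3\rho+3\varepsilon_{k+1}\le4k\rho+\varepsilon_k .\qedhere
\]
\end{proof}

The factor $2^{3k+6}$ can be removed with a linear chain, as in \citep[Lemma~16]{AH}.

\begin{lemma}\label{lem:chain}
Let $k\ge1$ and $\ell=3k+7$. For $\tau\in\R$ and $\xi=(\zeta,y)\in\R^\ell\times\R^k$, put $\zeta_0=\tau$ and define
\[
F(\tau,\xi)=\sum_{i=1}^\ell(2\zeta_i-\zeta_{i-1})^4+f(\zeta_\ell,y).
\]
Then
\begin{enumerate}[(i)]
\item $F$ is a positive definite quartic form,
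\item $|\partial_\tau F|\le\|\nabla_\xi F\|+10^{-3}$ whenever $\|\xi\|_\infty\le2^{2^k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F=0$, then $(\zeta_\ell,y)=0$ by Lemma~\ref{lem:form}, and then $\zeta_{\ell-1}=\cdots=\zeta_0=0$. This proves (i). For (ii), differentiate $F$ in the direction with $\zeta_i$-component $2^{-i}$ for $i=0,\ldots,\ell$ and $y$-component zero. Each form $2\zeta_i-\zeta_{i-1}$ is constant in this direction, so
\[
\partial_\tau F+\sum_{i=1}^\ell2^{-i}\partial_{\zeta_i}F=2^{-\ell}(\partial_\tau f)(\zeta_\ell,y).
\]
We have $\nabla_yF=\nabla_yf$ and $|\zeta_\ell|^3\le8^{2^k}$. Lemma~\ref{lem:form} and the Cauchy--Schwarz inequality therefore give
\[
|\partial_\tau F|\le\tfrac1{\sqrt3}\|\nabla_\zeta F\|+\tfrac12\|\nabla_yF\|+2^{-\ell}\le\|\nabla_\xi F\|+2^{-10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quartic}.]
Let $\varphi$ be a \textsc{3Sat} formula with $\mu$ clauses, and let $g=g_\varphi$ be the system \eqref{eq:sat}. Let $F$ be the form of Lemma~\ref{lem:chain} with $k=\max\{\mu,10^6\}$. With a new variable $s$, put
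\[
q_0=s^2-s,\qquad q_j=g_j(x)+(s-1)g_j(0)\quad(j=1,\ldots,M).
\]
These quadratics have no constant term. Define
\begin{equation}\label{eq:P}
\begin{aligned}
P={}&t(1-v^2)+2t^3+(3t^4-4t^3z+z^4)+F(z,\xi)+(v^4+2v^2-4v^2s+s^4)\\
&+\sum_{i=1}^m(x_i^2-x_i)^2+\sum_{j=0}^M\Big(w_jq_j(s,x)+F(w_j,\xi^{(j)})\Big).
\end{aligned}
\end{equation}
We write $P=P(t,\omega)$, where $\omega=(z,v,s,x,w,\xi,\xi^{(0)},\ldots,\xi^{(M)})\in\R^d$. Then $k\le d=O(k^2)$, and the sum $S$ of the absolute values of the coefficients of $P$ is $O(k^2)$. All these coefficients are integer multiples of $8^{-4}$. The only term of $P$ of degree at most one is $t$. The degree-four part of $P$ is
\[
(t-z)^2\big(2t^2+(t+z)^2\big)+F(z,\xi)+v^4+s^4+\sum_ix_i^4+\sum_jF(w_j,\xi^{(j)}),
\]
which is positive definite by Lemma~\ref{lem:chain}(i).

We now spread the linear term evenly over all coordinates. Let $J=\lceil24dS\rceil$ and $n=2Jd$, and divide the coordinates of $\R^n$ into $d$ blocks of length $2J$. Let $e_0$ be the vector of ones. For $i=1,\ldots,d$, let $e_i$ be $+1$ on half of block $i$, $-1$ on the other half, and zero elsewhere. These $d+1$ vectors are mutually orthogonal. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of their span, and define
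\[
t(X)=\frac{e_0^TX}{n},\qquad\omega_i(X)=\frac{e_i^TX}{2J},\qquad p(X)=nP\big(t(X),\omega(X)\big)+\frac1{48}\|\Pi X\|^4 .
\]
The degree-four part of $p$ is positive definite, since $t(X)$, $\omega(X)$ and $\Pi X$ vanish together only at $X=0$. The gradient is
\begin{equation}\label{eq:gradq}
\nabla p=(\partial_tP)\,e_0+d\sum_{i=1}^d(\partial_{\omega_i}P)\,e_i+\frac1{12}\|\Pi X\|^2\,\Pi X ,
\end{equation}
and orthogonality gives
\begin{equation}\label{eq:normq}
\|\nabla p\|^2\ge n\big((\partial_tP)^2+d\,\|\nabla_\omega P\|^2\big).
\end{equation}

We establish three claims:
\begin{enumerate}
\item[$(i')$] $\max_\alpha|c_\alpha|=1$, and all $c_\alpha$ are integer multiples of $1/(48\cdot8^4n^4)$;
\item[$(ii')$] if $\varphi$ is satisfiable, then $p$ has a critical point in $\{-1,0,1\}^n$;
\item[$(iii')$] if $\|\nabla p(X)\|<\sqrt n$ for some $X\in\R^n$ with $\|X\|_\infty\le2^{2^k}$, then $\varphi$ is satisfiable.
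\end{enumerate}
These claims imply the theorem. Indeed, $n=O(k^6)$, and $p$ can be computed in polynomial time. By $(i')$, the time bound of a pseudo-polynomial-time algorithm on $p$ is at most $k^C$, for some constant $C$. Run the algorithm for that many steps, and accept $\varphi$ if it returns a point $X$ with $\|\nabla p(X)\|^2<n$. By $(ii')$, every satisfiable formula is accepted. Any returned point has size at most $k^C$, so $\|X\|_\infty\le2^{k^C}$. This is at most $2^{2^k}$ once $\mu$ exceeds a constant, and then $(iii')$ shows that only satisfiable formulas are accepted. Smaller formulas can be decided directly, so $\mathrm P=\mathrm{NP}$.

To see $(i')$, note that $p(0)=0$ and that the linear part of $p$ is $e_0^TX$. The coefficients of $t(X)$ and $\omega_i(X)$ are at most $1/(2J)$ in absolute value. So a product of two, three or four of these forms has coefficients of absolute value at most $24/(2J)^2$. The term $nP$ thus contributes at most $24nS/(2J)^2=12dS/J\le\frac12$ in absolute value to each coefficient of degree two or more. The entries of $\Pi$ lie in $[-1,1]$, so $\frac1{48}\|\Pi X\|^4=\frac1{48}(X^T\Pi X)^2$ contributes at most $\frac{24}{48}$. The statement about denominators holds because the coefficients of $t(X)$ and $\omega_i(X)$ and the entries of $\Pi$ are integer multiples of $1/n$.

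To see $(ii')$, let $x^*\in\{0,1\}^m$ be a zero of $g$. Let $\omega^*$ have $x=x^*$, $v=s=1$, and all other entries zero. Every $q_j$ vanishes at $\omega^*$, and differentiating \eqref{eq:P} shows that $\nabla P(0,\omega^*)=0$. The point $X^*=\sum_{i=1}^d\omega_i^*e_i$ lies in $\{-1,0,1\}^n$ and satisfies $t(X^*)=0$, $\omega(X^*)=\omega^*$ and $\Pi X^*=0$. It is critical by \eqref{eq:gradq}.

Finally, we prove $(iii')$. Let $(t,\omega)=(t(X),\omega(X))$, so that $\|\omega\|_\infty\le\|X\|_\infty\le2^{2^k}$. Put $\delta=10^{-3}$. By \eqref{eq:normq} and $d\ge10^6$,
\[
\beta=\sqrt{1-(\partial_tP)^2}\in(0,1]\qquad\text{and}\qquad\|\nabla_\omega P\|\le\delta\beta\le\delta .
\]
Each of the vectors $\xi,\xi^{(0)},\ldots,\xi^{(M)}$ occurs in $P$ only through its own copy of $F$. By Lemma~\ref{lem:chain}(ii), every copy therefore has $|\partial_\tau F|\le2\delta$. The bounds on $\partial_zP$ and $\partial_{w_j}P$ now give
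\begin{equation}\label{eq:small}
4|z^3-t^3|\le3\delta,\qquad|q_j(s,x)|\le3\delta\quad(j=0,\ldots,M).
\end{equation}
Since $4(z^2+zt+t^2)\ge(z-t)^2$, we get $|z-t|^3\le3\delta$, and so $|z-t|\le\frac14$. Hence
\[
\partial_tP=1-v^2+6t^2+12t^2(t-z)\ge1-v^2+3t^2 .
\]
It follows that $v^2-3t^2\ge1-\partial_tP\ge\beta^2/2>0$. In particular, $v\ne0$, $|t|\le|v|$ and $\beta\le2|v|$. Next,
\[
2|v|\,\big|2v^2+2-4s-t\big|=|\partial_vP|\le\delta\beta\le2\delta|v| .
\]
Dividing by $2|v|$, we find $4s\ge2+2v^2-|v|-\delta\ge2-\frac18-\delta>1$. As $|s(s-1)|\le3\delta$ by \eqref{eq:small}, this gives $|s-1|\le12\delta$. Therefore
\[
|g_j(x)|\le|q_j(s,x)|+|s-1|\le15\delta\le\tfrac1{10}\qquad(j=1,\ldots,M).
\]
So $x$ is a rough solution of $g$, and $\varphi$ is satisfiable by Lemma~\ref{lem:sat}.
\end{proof}

\end{document}
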